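\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,xspace,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\mathsf{Clip}}
\newcommand{\view}{\mathsf{view}}
\newcommand{\avg}{\mathsf{Avg}}
\newcommand{\lager}{\texttt{LAGER}\xspace}
\newcommand{\lagergd}{\texttt{LAGER-GD}\xspace}
\newcommand{\porter}{\texttt{PORTER-DP}\xspace}

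\title{The Lov\'asz Number Determines the Privacy--Connectivity Trade-off\\ in Decentralized Averaging and Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much accuracy must a network of agents give up for differential privacy when some of them may pool what they see? We answer this question for every communication graph and every family of coalitions. Deleting a coalition splits the graph into honest clusters. Let $\vartheta$ be the Lov\'asz number of the intersection graph of all such clusters. We prove that the variance needed to release a sum, with the protection of a given Gaussian mechanism, is exactly $\vartheta$ times the variance needed by a trusted server. The lower bound holds for arbitrary interactive protocols. The matching protocol, \lager, draws its noise from a Gaussian Markov random field by distributed rejection sampling, in a data-independent phase that can be exponentially long. The best previous bounds were a packing number and a covering linear program, and both can be polynomially far from $\vartheta$. As a consequence, we obtain the minimax utility, on every network, of private averaging and of private smooth nonconvex optimization without bounded gradients.
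\end{abstract}

\section{Introduction}

Consider $n\ge2$ agents placed on the vertices of a connected undirected graph $\cG$. Agent $i$ owns a dataset $\cZ_i$ of $m$ samples and can talk only to its neighbors. Together they seek a stationary point of
\begin{align}\label{eq:problem}
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1m\sum_{z\in\cZ_i}\ell(x;z),\qquad x\in\R^d,
\end{align}
where the loss $\ell$ is smooth and possibly nonconvex, while keeping each sample $(\epsilon,\delta)$-differentially private. The natural unit of error is
\[
\phi_m=\frac{\sqrt{d\log(1/\delta)}}{m\epsilon},
\]
the accuracy with which one agent can privately release the mean of $m$ unit vectors.

Li and Chi \cite{li2023porter} studied how convergence, compression, connectivity and privacy trade off in this problem. Without bounded gradients, their algorithm \porter reaches squared gradient norm of order $\rho^{-8/3}(1-\alpha)^{-16/3}\phi_m+\sigma_g^2$. Here $\rho$ is the compression ratio, $\alpha$ is the mixing rate of the graph, and $\sigma_g^2$ is the local gradient variance. Because agents might be compromised, they require local differential privacy (LDP), which protects each agent against all the others together.

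Such a bound does not say which dependence on the graph is unavoidable. Slow mixing and narrow links can be overcome by spending more rounds. A coalition that surrounds a group of agents, however, sees everything that the group tells the rest of the network. This leads to the question of this paper:
\begin{center}\emph{Given the network and the coalitions that may form in it, what is the best achievable utility?}\end{center}

\subsection{Our contributions}

An \emph{honest cluster} is the connected component containing a protected agent after a coalition has been deleted. Let $\vartheta\in[1,n]$ be the Lov\'asz number of the graph in which two clusters are adjacent when they intersect (Definition~\ref{def:theta}), and set
\begin{align}\label{eq:phi}
\phi=\frac{\sqrt\vartheta}{n}\,\phi_m .
\end{align}

\begin{enumerate}
\item We show that releasing a sum costs exactly $\vartheta$ times the variance of the Gaussian mechanism. \lager comes arbitrarily close to this factor (Theorem~\ref{thm:upper}). No protocol does better, whatever its communication and computation (Theorem~\ref{thm:lower}).

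\item We deduce that the minimax squared error for privately averaging $nm$ vectors of norm at most one is $\Theta(\phi^2)$, with universal constants (Theorem~\ref{thm:mean}).

\item For problem \eqref{eq:problem}, we reach squared gradient norm $O(\phi)$ without assuming bounded gradients or similar local objectives, and we prove a matching lower bound (Theorem~\ref{thm:opt}). The optimal utility has no variance floor and depends on the network only through $\vartheta$.

\item For aggregation on trust graphs \cite{ghazi2025trust}, we close the gap between the known bounds, up to a factor $\log(1/\delta)$ for constant $\epsilon$. On some trust graphs the known lower bound is $O(\log n)$, the known upper bound is $\Omega(n^{1/2})$, and $\vartheta=\Theta(n^{1/4})$ (Corollary~\ref{cor:trust}).
\end{enumerate}

Table~\ref{table:comparison} summarizes the comparison. Our results characterize utility, and we do not claim that \lager is efficient. Its data-dependent phase is one secure summation, but its noise generation can take time exponential in the square of the number of minimal clusters.

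\begin{table}[htbp]
\centering
\caption{Variance of a private sum relative to a trusted server. The packing number $\nu$ and the covering value $\nu^\star$ are defined in Section~\ref{sec:prelim} and satisfy $\nu\le\vartheta\le\nu^\star$.}
\label{table:comparison}
\begin{tabular}{l|l|c|c}
\toprule
Method & Threat model & Upper bound & Lower bound\\
\midrule
Local noise, as in \cite{li2023porter} & LDP & $n$ & $\Omega(n)$ \cite{beimel2008,chan2012}\\
Cancelling masks \cite{sabater2022,allouah2024} & $k$ colluders, the rest connected & $n/(n-k)$ & --\\
Linear program \cite{ghazi2025trust} & trust graphs & $O(\nu^\star)$ & $\Omega(\nu)$\\
\lager (Algorithm~\ref{alg:lager}) & any graph, any coalitions & $\vartheta$ & $\vartheta$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}

\paragraph{Privacy against coalitions.}
The closest work is that of Ghazi, Kumar, Manurangsi and Wang \cite{ghazi2025trust}, in which each agent trusts its neighbors in a given graph. They bound the aggregation error above by the fractional domination number and below by the packing number, and leave the gap open. Earlier lower bounds for multiparty summation appear in \cite{beimel2008,chan2012}. We use the same conditional independence of the two sides of a cut. The new step is to combine cuts that overlap. Privacy with respect to the views of other agents in a network is also studied in \cite{cyffers2022}.

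\paragraph{Distributed noise generation.}
Masks that cancel along edges are a standard way to reveal only a sum \cite{bonawitz2017}, and we use them unchanged. They are combined with independent privacy noise in \cite{sabater2022,allouah2024}. Communication and key rates for revealing an exact sum are determined in \cite{zhang2026}. When any two honest sets intersect, general secure computation is possible on a complete network \cite{hirt2000}, and a single noise variable can be generated jointly, as in \cite{dwork2006odo}. This is the case $\vartheta=1$. Our sampler also works when general secure computation is impossible. The parameter $\vartheta$ was introduced by Lov\'asz \cite{lovasz1979} to bound the Shannon capacity of a graph.

\paragraph{Private nonconvex optimization and clipping.}
The bias of clipping is quantified in \cite{koloskova2023} and is removed by error feedback in \cite{khirirat2023,islamov2025}. Privatizing gradient differences, an idea that we borrow, gives fast rates for Lipschitz losses in the central and local models \cite{arora2023,lowy2023,murata2023}. Our single-agent lower bound is the fingerprinting argument of \cite{steinke2016,bun2017}, which we reprove in the Bayesian form that we need.

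\subsection{Paper organization and notation}

Section~\ref{sec:prelim} defines the model, Section~\ref{sec:alg} presents the algorithms, and Section~\ref{sec:theory} states their guarantees and the lower bounds. Section~\ref{sec:examples} evaluates $\vartheta$ on examples, and Section~\ref{sec:conclusions} concludes. The appendices contain the proofs.

We write $\|\cdot\|$ for the Euclidean norm and $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. For vectors $w_1,\dots,w_n$ and $C\subseteq[n]$, let $w_C=\sum_{j\in C}w_j$. The subscript $-i$ denotes the tuple of all entries other than the $i$-th.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Protocols.}
Each agent has an independent private random seed. In each round it sends each neighbor a message, which is a finite and possibly empty list of real numbers. The message is a measurable function of the agent's dataset, its seed, and the messages it has received. Only the two ends of an edge see its messages. The protocol halts almost surely, and it ends with all agents announcing the same output on all their edges. Agents follow the protocol, and we make no computational assumptions. For $S\subseteq[n]$, $\view_S$ consists of the output and of the datasets, seeds and messages of the agents in $S$.

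\paragraph{Privacy.}
A \emph{threat model} $\cT$ is a nonempty set of pairs $(i,S)$ with $S\subseteq[n]\setminus\{i\}$. Each pair asks that agent $i$ be protected against the coalition $S$.

\begin{definition}[Privacy against coalitions]\label{def:dp}
A protocol is $(\epsilon,\delta)$-private against $\cT$ if, for every $(i,S)\in\cT$, all inputs $\cZ,\cZ'$ that differ in one sample of agent $i$, and every measurable set $A$,
\[
\P(\view_S(\cZ)\in A)\le e^\epsilon\,\P(\view_S(\cZ')\in A)+\delta .
\]
\end{definition}

\begin{example}
LDP corresponds to the pairs $(i,[n]\setminus\{i\})$. The \emph{$k$-collusion} model consists of all pairs with $|S|\le k$. In the \emph{trust graph} model, $\cG$ is complete and a second graph $\mathcal H$ is given. Agent $i$ is protected against everyone outside its closed neighborhood in $\mathcal H$.
\end{example}

To state exact constants, we compare a protocol directly with the Gaussian mechanism.

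\begin{definition}[Gaussian masking]\label{def:mask}
A protocol with inputs $w_1,\dots,w_n\in[-B,B]^d$ is $(s,\zeta)$-masking if for every $(i,S)\in\cT$ there is a randomized map $\mathsf{Sim}$ with the following property. For all inputs, $\view_S$ is within total variation distance $\zeta$ of $\mathsf{Sim}(w_i+g,w_{-i})$, where $g\sim\cN(0,s^2I_d)$.
\end{definition}

A trusted server that publishes $w_{[n]}+g$ provides this guarantee with mean squared error $ds^2$.

\paragraph{Honest clusters.}
The cluster of $(i,S)\in\cT$ is the vertex set of the component of $\cG-S$ that contains $i$. Let $\cC$ be the family of all clusters.

\begin{definition}[Lov\'asz number]\label{def:theta}
The number $\vartheta=\vartheta(\cG,\cT)$ is the minimum of $\|c\|^2$ over vectors $c$ and unit vectors $(u_C)_{C\in\cC}$ in a Euclidean space such that
\[
\langle c,u_C\rangle\ge1\ \text{ for all }C,\qquad \langle u_C,u_{C'}\rangle=0\ \text{ whenever }C\cap C'=\emptyset .
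\]
\end{definition}

After rescaling $c$, this is the definition in \cite{lovasz1979} applied to the intersection graph of $\cC$. Only the inclusion-minimal clusters matter, since a cluster can reuse the vector of a minimal cluster that it contains.

For comparison, let $\nu$ be the largest number of pairwise disjoint clusters. Let $\nu^\star$ be the minimum of $\sum_jy_j$ over $y\in\R^n_{\ge0}$ with $\sum_{j\in C}y_j\ge1$ for all $C\in\cC$.

\paragraph{Gradient clipping.}
We use $\clip_\tau(v)=v\min\{1,\tau/\|v\|\}$. Its error satisfies $\|\clip_\tau(v)-v\|\le\|v\|^2/(4\tau)$.

\section{Proposed algorithm}\label{sec:alg}

Algorithm~\ref{alg:lager} describes \lager (Lov\'asz aggregation by rejection) for scalar inputs. Vectors are handled by running it independently on each coordinate.

The agents first fix some public quantities. Let $\cC_0$ be the family of minimal clusters, let $N=|\cC_0|$, and let $(c,u_C)$ be optimal in Definition~\ref{def:theta}. Given $\beta\in(0,1]$ and $\zeta>0$, put $\zeta_0=\min\{\zeta/d,\beta/4\}$ and, for $C,C'\in\cC_0$,
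\begin{gather*}
a_C=\langle c,u_C\rangle,\qquad \Lambda_{CC'}=\Big(1-\frac\beta4\Big)\langle u_C,u_{C'}\rangle+\frac\beta4\one\{C=C'\},\\
K^2=\frac8\beta\log\frac{2N}{\zeta_0},\qquad M=3\Big(nB+sK\sum_{C\in\cC_0}a_C\Big).
\end{gather*}
Each $C\in\cC_0$ is assigned a \emph{leader} in $C$. Each ordered pair $(C,C')$ of intersecting minimal clusters, including $C=C'$, is assigned an \emph{owner} in $C\cap C'$.

\begin{algorithm}[htbp]
\caption{\lager}\label{alg:lager}
\begin{algorithmic}[1]
\State \textbf{input:} $w_j\in[-B,B]$ at agent $j$, noise level $s$, tolerances $\beta,\zeta$
\Statex \textbf{Phase I: noise generation (independent of the inputs)}
\Repeat
\State The leader of each $C\in\cC_0$ draws $e_C\sim\mathrm{Unif}[-K,K]$ and spreads it along edges inside $C$
\State Each agent $j$ broadcasts a vote, which is ``accept'' with probability
\Statex \qquad\qquad $F_j(e)=\prod_{(C,C')\text{ owned by }j}\exp\big(-(\Lambda_{CC'}e_Ce_{C'}+K^2)/2\big)$
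\Until{all agents accept}
\Statex \textbf{Phase II: summation}
\State For each edge $\{j,j'\}$ with $j<j'$, agent $j$ sends $j'$ a uniform mask $\kappa_{jj'}\in\R/M\mathbb Z$; set $\kappa_{j'j}=-\kappa_{jj'}$
\State Agent $j$ computes $y_j=w_j+s\sum_{C\text{ led by }j}a_Ce_C+\sum_{j'\text{ adjacent to }j}\kappa_{jj'}\pmod M$
\State Add the $y_j$ modulo $M$ along a spanning tree of $\cG$
\State \textbf{output:} the representative of the total in $[-M/2,M/2)$
\end{algorithmic}
\end{algorithm}

The design rests on three observations.
\begin{enumerate}
\item \textbf{Privacy depends on a conditional variance.} For $e\sim\cN(0,\Lambda^{-1})$, the variable $e_C$ keeps variance $1/\Lambda_{CC}=1$ given all the others. Accuracy depends instead on the total variance $a^\top\Lambda^{-1}a$.
\item \textbf{Only intersecting clusters can interact.} Some agent knows both $e_C$ and $e_{C'}$ exactly when $C\cap C'\ne\emptyset$. Minimizing the total variance under this sparsity pattern of $\Lambda$ leads to Definition~\ref{def:theta}.
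\item \textbf{Rejection leaks nothing.} The votes are public, but discarded trials are independent of the accepted one.
\end{enumerate}

Algorithm~\ref{alg:gd} applies \lager to problem \eqref{eq:problem}. For a function $h$ of a sample with $\|h\|\le\tau$, let $\avg_s[h]$ be $\frac1{nm}$ times the output of \lager on the inputs $w_j=\sum_{z\in\cZ_j}h(z)$, with $B=m\tau$, $\beta=1$ and $\zeta=\delta/(8T)$.

\begin{algorithm}[htbp]
\caption{\lagergd}\label{alg:gd}
\begin{algorithmic}[1]
\State \textbf{input:} $x^{(0)}$, stepsize $\eta$, threshold $\tau$, noise levels $s_0,s_1$, number of iterations $T$
\State $v^{(0)}=\avg_{s_0}\big[\clip_\tau(\nabla\ell(x^{(0)};\cdot))\big]$
\For{$t=1,\dots,T-1$}
\State $x^{(t)}=x^{(t-1)}-\eta\,v^{(t-1)}/\|v^{(t-1)}\|$ \Comment{with $0/0=0$}
\State $v^{(t)}=v^{(t-1)}+\avg_{s_1}\big[\clip_{\eta L}(\nabla\ell(x^{(t)};\cdot)-\nabla\ell(x^{(t-1)};\cdot))\big]$
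\EndFor
\State \textbf{output:} $x_{\rm out}=x^{(t)}$ for the first $t$ that minimizes $\|v^{(t)}\|$
\end{algorithmic}
\end{algorithm}

\section{Theoretical guarantees}\label{sec:theory}

All results hold for every connected graph $\cG$ and every threat model $\cT$.

\subsection{Assumptions}

Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. The first two assumptions are used only for optimization. Privacy is always required on all datasets, including those that violate Assumption~\ref{as:init}.

\begin{assumption}[$L$-smoothness]\label{as:smooth}
For every sample $z$, the gradient $\nabla\ell(\cdot;z)$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Initialization]\label{as:init}
$f(x^{(0)})-\inf f\le\Delta$ and $\frac1{nm}\sum_i\sum_{z\in\cZ_i}\|\nabla\ell(x^{(0)};z)\|^2\le\sigma^2$.
\end{assumption}

The second condition concerns only the initial point. The variance and dissimilarity assumptions of \cite{li2023porter} imply it with $\sigma^2=\sigma_g^2+3L\Delta$. The next assumption is needed only for the minimax lower bounds.

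\begin{assumption}[Parameter range]\label{as:range}
$\delta\le(12m)^{-2}$, $d\ge200\log(1/\delta)$ and $\phi_m\le1/\log(3n)$.
\end{assumption}

\subsection{The exact cost of releasing a sum}

\begin{theorem}[Privacy and accuracy of \lager]\label{thm:upper}
For all $s,B,\zeta>0$ and $\beta\in(0,1]$, \lager is $(s,\zeta)$-masking. Its output is $w_{[n]}+\xi$, where $\xi$ is independent of the inputs, has mean zero, and satisfies
\[
\E\|\xi\|^2\le(1+\beta)\,\vartheta\,ds^2 .
\]
The expected number of trials in Phase I is at most $(2N/\zeta_0)^{8N^2/\beta}$ per coordinate.
\end{theorem}

The converse is not tied to a particular definition of privacy. It multiplies any Bayesian lower bound for one agent by $\vartheta$.

\begin{theorem}[Lower bound for all protocols]\label{thm:lower}
Let the datasets be random and independent, and let $w_i$ be a function of $\cZ_i$ with $\|w_i\|\le B_0$. Consider a protocol such that, for every $(i,S)\in\cT$, every function of $(\view_S,\cZ_{-i})$ estimates $w_i$ with mean squared error at least $r$. Then every estimate $\widehat w$ and every event $E$ determined by the output satisfy
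\begin{align}\label{eq:lift}
\E\big[\|\widehat w-w_{[n]}\|^2\one_E\big]\ge\vartheta\,\big(r-B_0^2\,\P(E^c)\big).
\end{align}
In particular, every $(s,\zeta)$-masking protocol on $[-B,B]^d$ has worst-case mean squared error at least
\begin{align}\label{eq:exact}
\vartheta\,d\,\Big(\frac{s^2}{1+\pi^2s^2/B^2}-4B^2\zeta\Big).
\end{align}
\end{theorem}

Letting $\beta,\zeta\to0$ and then $B\to\infty$, the two theorems show that the optimal error tends to exactly $\vartheta ds^2$.

\subsection{Minimax utility of averaging and optimization}

Recall that $\phi=\sqrt\vartheta\,\phi_m/n$.

\begin{theorem}[Private averaging]\label{thm:mean}
Let the samples be vectors in $\R^d$ of norm at most $\tau$. There is a protocol, $(\epsilon,\delta)$-private against $\cT$, that estimates the mean of the $nm$ samples with mean squared error at most $64\tau^2\phi^2$. Under Assumption~\ref{as:range}, every such private protocol has worst-case mean squared error $\gtrsim\tau^2\phi^2$.
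\end{theorem}

\begin{theorem}[Private nonconvex optimization]\label{thm:opt}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\phi\le1$. Set $T=\lceil1/\phi\rceil$, $\eta=\sqrt{\Delta\phi/L}$, $\tau=\sigma/\sqrt\phi$,
\[
s_0^2=64\tau^2\log(1/\delta)/\epsilon^2,\qquad s_1^2=64T\eta^2L^2\log(1/\delta)/\epsilon^2 .
\]
Then \lagergd is $(\epsilon,\delta)$-private against $\cT$. Under Assumptions~\ref{as:smooth} and~\ref{as:init},
\[
\E\|\nabla f(x_{\rm out})\|^2\lesssim(L\Delta+\sigma^2)\,\phi .
\]
\item[(b)] Let Assumption~\ref{as:range} hold and let $\sigma^2\ge L\Delta\phi$. There is a loss satisfying Assumption~\ref{as:smooth} such that every protocol that is $(\epsilon,\delta)$-private against $\cT$ has
\[
\E\|\nabla f(x_{\rm out})\|^2\gtrsim L\Delta\,\phi
\]
on some datasets satisfying Assumption~\ref{as:init}.
\end{enumerate}
\end{theorem}

The two bounds agree in $n,m,d,\epsilon,\delta,\cG$ and $\cT$. They agree in all parameters when $L\Delta\phi\le\sigma^2\lesssim L\Delta$. The optimal utility ranges from $\phi_m/n$, the value for a trusted server, to $\phi_m/\sqrt n$, the value under LDP.

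Part (a) applies under the assumptions of \cite{li2023porter}. Compared with the bound for \porter, it removes the floor $\sigma_g^2$ and the factors in $\rho$ and $\alpha$, and it gains a factor of at least $\sqrt n$. If an edge carries only $\rho d$ numbers per round, Phase II takes $O(\mathrm{diam}(\cG)/\rho)$ rounds per iteration and the utility is unchanged.

Part (b) concerns the class given by Assumptions~\ref{as:smooth} and~\ref{as:init}. Smaller classes, such as globally Lipschitz losses, admit faster rates \cite{arora2023,lowy2023}.

\section{Examples}\label{sec:examples}

Call a protocol \emph{additive} if it outputs $\sum_j(w_j+\xi_j)$, where $\xi_j$ is a mean-zero function of the seed of agent $j$. Independent noise combined with cancelling masks has this form.

\begin{proposition}\label{prop:compare}
We have $1\le\nu\le\vartheta\le\nu^\star\le n$. Under $k$-collusion, $\nu^\star\le(k+1)\nu$. In the setting of Theorem~\ref{thm:lower}, every additive protocol has mean squared error at least $\nu^\star r$.
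\end{proposition}

The factor $\nu^\star$ is attained without Phase I, by giving agent $j$ independent noise of variance $y_js^2$ for an optimal cover $y$, as in \cite{ghazi2025trust}. Theorem~\ref{thm:lower} therefore certifies that this cheap scheme is within a factor $k+1$ of optimal under $k$-collusion.

\subsection{Standard networks}

\begin{table}[htbp]
\centering
\caption{Exact values of $\vartheta$, for $n\ge3$.}\label{table:examples}
\begin{tabular}{l|l|c}
\toprule
Network & Coalitions & $\vartheta$\\
\midrule
Path & any one agent & $2$\\
Star & any one agent & $n-1$\\
Maximum degree at most $k$ & any $k$ agents & $n$\\
$(k+1)$-vertex-connected & any $k<n/2$ agents & $1$\\
Complete & any $k$ agents, $n/2\le k<n$ & $n/(n-k)$\\
Ring of five agents & any three consecutive agents & $\sqrt5$\\
\bottomrule
\end{tabular}
\end{table}

In the first three rows of Table~\ref{table:examples}, the minimal clusters are singletons. In the fourth, any two clusters intersect. These rows show that the mixing rate does not predict the utility. Against three colluders, a $3$-regular expander has $\vartheta=n$. A long ring in which each agent is joined to two neighbors on each side mixes slowly, but has $\vartheta=1$.

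In the fifth row, the intersection graph of the minimal clusters is the complement of a Kneser graph. By \cite[Theorems 8 and 13]{lovasz1979}, its Lov\'asz number is $\binom{n}{n-k}/\binom{n-1}{n-k-1}=n/(n-k)$. Thus the usual rule of splitting the noise among $n-k$ honest agents is exactly optimal when there is no honest majority.

In the last row, the clusters are the five edges and the intersection graph is a pentagon, so $\vartheta=\sqrt5$ \cite{lovasz1979}. Here $\nu=2$ and $\nu^\star=5/2$. To see the gain directly, let $\Lambda=I+\lambda A$, where $A$ is the adjacency matrix of the pentagon. This matrix is positive definite for $0\le\lambda<(\sqrt5-1)/2$. The variance of $\sum_Ce_C$ is $5/(1+2\lambda)$, which tends to $\sqrt5$ at the end of this range.

\subsection{Trust graphs}

For a trust graph $\mathcal H$, the clusters are the closed neighborhoods. Hence $\vartheta$ is the Lov\'asz number of $\mathcal H^2$, the graph joining vertices at distance at most two. It can be computed to any accuracy by a semidefinite program of order $n$.

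\begin{corollary}\label{cor:trust}
Let each agent hold one number in $[0,1]$. On every trust graph, the minimax mean squared error of $(\epsilon,\delta)$-private summation lies between $\vartheta/22$ and $16\,\vartheta\log(1/\delta)/\epsilon^2$. For infinitely many $n$, there are trust graphs with
\[
\nu=O(\log n),\qquad\vartheta=\Theta(n^{1/4}),\qquad\nu^\star=\Omega(n^{1/2}).
\]
\end{corollary}

\section{Conclusions}\label{sec:conclusions}

The Lov\'asz number of the honest clusters measures what a network loses by having no trusted server. It gives the exact variance of a private sum, and the minimax utility of private averaging and of smooth nonconvex optimization without bounded gradients. The main remaining question is whether a factor $O(\vartheta)$ can be reached with polynomial communication. By Proposition~\ref{prop:compare} and Corollary~\ref{cor:trust}, such a protocol cannot be additive. We also leave open the upper bound for $\delta=0$ and for agents that deviate from the protocol.

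\begin{thebibliography}{99}\small
\bibitem{allouah2024} Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi and R. Guerraoui. The privacy power of correlated noise in decentralized learning. \emph{ICML}, 2024.
\bibitem{arora2023} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. \emph{ICML}, 2023.
\bibitem{beimel2008} A. Beimel, K. Nissim and E. Omri. Distributed private data analysis: Simultaneously solving how and what. \emph{CRYPTO}, 2008.
\bibitem{bonawitz2017} K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. \emph{CCS}, 2017.
\bibitem{bun2016} M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem{bun2017} M. Bun, T. Steinke and J. Ullman. Make up your mind: The price of online queries in differential privacy. \emph{SODA}, 2017.
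\bibitem{chan2012} T.-H. H. Chan, E. Shi and D. Song. Optimal lower bound for differentially private multi-party aggregation. \emph{ESA}, 2012.
\bibitem{cyffers2022} E. Cyffers and A. Bellet. Privacy amplification by decentralization. \emph{AISTATS}, 2022.
\bibitem{dwork2006odo} C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor. Our data, ourselves: Privacy via distributed noise generation. \emph{EUROCRYPT}, 2006.
\bibitem{ghazi2025trust} B. Ghazi, R. Kumar, P. Manurangsi and S. Wang. Differential privacy on trust graphs. \emph{ITCS}, 2025.
\bibitem{gill1995} R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem{hirt2000} M. Hirt and U. Maurer. Player simulation and general adversary structures in perfect multiparty computation. \emph{Journal of Cryptology}, 13, 2000.
\bibitem{islamov2025} R. Islamov, S. Horv\'ath, A. Lucchi, P. Richt\'arik and E. Gorbunov. Double momentum and error feedback for clipping with fast rates and differential privacy. arXiv:2502.11682, 2025.
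\bibitem{juhasz1982} F. Juh\'asz. The asymptotic behaviour of Lov\'asz' $\vartheta$ function for random graphs. \emph{Combinatorica}, 2, 1982.
\bibitem{khirirat2023} S. Khirirat, E. Gorbunov, S. Horv\'ath, R. Islamov, F. Karray and P. Richt\'arik. Clip21: Error feedback for gradient clipping. arXiv:2305.18929, 2023.
\bibitem{koloskova2023} A. Koloskova, H. Hendrikx and S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. \emph{ICML}, 2023.
\bibitem{li2023porter} B. Li and Y. Chi. Convergence and privacy of decentralized nonconvex optimization with gradient clipping and communication compression. arXiv:2305.09896, 2023.
\bibitem{lovasz1979} L. Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Transactions on Information Theory}, 25, 1979.
\bibitem{lowy2023} A. Lowy, A. Ghafelebashi and M. Razaviyayn. Private non-convex federated learning without a trusted server. \emph{AISTATS}, 2023.
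\bibitem{murata2023} T. Murata and T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. \emph{ICML}, 2023.
\bibitem{pinelis1994} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1994.
\bibitem{sabater2022} C. Sabater, A. Bellet and J. Ramon. An accurate, scalable and verifiable protocol for federated differentially private averaging. \emph{Machine Learning}, 111, 2022.
\bibitem{steinke2016} T. Steinke and J. Ullman. Between pure and approximate differential privacy. \emph{Journal of Privacy and Confidentiality}, 7, 2016.
\bibitem{zhang2026} X. Zhang, Z. Li, S. Li, K. Wan, D. W. K. Ng and G. Caire. Information-theoretic secure aggregation in decentralized networks. arXiv:2601.17970, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:upper}}

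We identify the law of the accepted noise, bound its variance, and construct the simulator. The coordinates are processed independently, so it suffices to treat one coordinate with total variation error $\zeta_0$.

\subsection{Law of the noise}

The matrix $\Lambda$ has unit diagonal and entries in $[-1,1]$. It satisfies $\Lambda\succeq\frac\beta4I$ and vanishes on disjoint pairs. Each factor of $F_j(e)$ lies in $[\exp(-K^2),1]$ and involves only variables that agent $j$ knows. Every intersecting ordered pair has exactly one owner, so
\[
\prod_jF_j(e)\ \propto\ \exp\big(-e^\top\Lambda e/2\big).
\]
The accepted vector therefore has the law $\cN(0,\Lambda^{-1})$ conditioned on the cube $[-K,K]^N$. A trial succeeds with probability at least $\exp(-N^2K^2)$, which gives the bound on the number of trials.

Under $\cN(0,\Lambda^{-1})$, each coordinate has variance at most $4/\beta$. Hence the complement of the cube has probability at most
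\begin{align}\label{eq:cube}
2N\exp(-\beta K^2/8)=\zeta_0 .
\end{align}

\subsection{Accuracy}

The masks cancel in the total, and $|w_{[n]}+s\,a^\top e|\le M/3$. The output is therefore exactly $w_{[n]}+s\,a^\top e$. The noise is symmetric, so it has mean zero. For every $v\in\R^N$,
\[
(a^\top v)^2=\Big\langle c,\sum_Cv_Cu_C\Big\rangle^2\le\vartheta\,\Big\|\sum_Cv_Cu_C\Big\|^2\le\frac{\vartheta}{1-\beta/4}\,v^\top\Lambda v .
\]
Taking $v=\Lambda^{-1}a$ gives $a^\top\Lambda^{-1}a\le\vartheta/(1-\beta/4)$. By \eqref{eq:cube},
\[
\E(a^\top e)^2\le\frac{a^\top\Lambda^{-1}a}{1-\zeta_0}\le\frac{\vartheta}{(1-\beta/4)^2}\le(1+\beta)\vartheta .
\]

\subsection{Masking}

Fix $(i,S)\in\cT$ with cluster $C$, and choose a minimal cluster $D\subseteq C$. Let $e$ be the accepted vector, and let $e_{-D}$ denote its entries other than $e_D$. Agent $j$ votes by comparing a uniform coin with $F_j(e)$. Since $S\cap C=\emptyset$, the view of $S$ is a function of the following items and of independent unused randomness:
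\begin{enumerate}
\item all random draws made in the rejected trials;
\item $e_{-D}$, and the coins used in the accepted trial by the agents outside $D$;
\item the masks of the edges that do not have both ends in $C$;
\item $w_{-i}$ and all of $y_1,\dots,y_n$.
\end{enumerate}
We claim that the conditional law of these items, given $e$ and the inputs, depends only on
\begin{align}\label{eq:sufficient}
\big(e_{-D},\ w_i+s\,a_De_D,\ w_{-i}\big).
\end{align}
Items 1 and 3 are independent of the accepted trial and of the inputs. The coins in item 2 are conditionally independent and uniform on $[0,F_j(e)]$. For $j\notin D$, the function $F_j$ does not involve $e_D$.

For $j\notin C$, the value $y_j$ is determined by $w_{-i}$, $e_{-D}$ and item 3. Since $C$ is connected, the masks on a spanning tree of $C$ make $(y_j)_{j\in C}$ uniform on $(\R/M\mathbb Z)^C$ subject to its sum. This sum is $w_i+s\,a_De_D$ plus a function of $w_{-i}$, $e_{-D}$ and item 3. This proves the claim.

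Thus $\view_S$ is a fixed randomized function of \eqref{eq:sufficient}. Extend this function arbitrarily to values of $e_{-D}$ outside the cube. Now replace the law of $e$ by the unconditioned law $\cN(0,\Lambda^{-1})$. By \eqref{eq:cube}, this moves the view by at most $\zeta_0$ in total variation. Under the new law, $\Lambda_{DD}=1$ gives
\[
e_D=g_0-\sum_{C'\ne D}\Lambda_{DC'}e_{C'},\qquad g_0\sim\cN(0,1)\text{ independent of }e_{-D}.
\]
So \eqref{eq:sufficient} can be generated from $w_{-i}$ and $w_i+s\,a_Dg_0$. Since $a_D\ge1$, the latter can be generated from $w_i+\cN(0,s^2)$ by adding independent Gaussian noise. This defines $\mathsf{Sim}$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We show that the uncertainties left in the cluster sums form a feasible solution of Definition~\ref{def:theta}.

\subsection{Independence across a cut}

For $C\in\cC$, let $U_C$ collect the datasets and seeds of the agents in $C$, and let $U_{C^c}$ collect those of the other agents. Let $\Pi_C$ consist of the output and of all messages on edges between $C$ and $C^c$. If $C\ne[n]$, the output is one of these messages.

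\begin{lemma}\label{lem:cut}
$U_C$ and $U_{C^c}$ are conditionally independent given $\Pi_C$.
\end{lemma}

\begin{proof}
We may assume $C\ne[n]$. List the messages that cross the cut in chronological order. Before the first message, the two sides are independent. Each message is a function of the earlier messages in the list and of only one of $U_C$ and $U_{C^c}$. Conditioning on it therefore preserves conditional independence. This proves the claim for every finite prefix of the list, and martingale convergence extends it to the whole list.
\end{proof}

\subsection{An orthogonal representation}

Let $\cF_C$ be the $\sigma$-field generated by $\Pi_C$ and $U_{C^c}$, and define
\[
R_C=w_C-\E[w_C\mid\Pi_C].
\]
By Lemma~\ref{lem:cut}, $\E[R_C\mid\cF_C]=0$. The output, and hence $\widehat w$ and $E$, are $\cF_C$-measurable for every $C$.

Put $r'=r-B_0^2\P(E^c)$ and $Q=w_{[n]}-\widehat w$. We may assume that $r'>0$ and that the left side of \eqref{eq:lift} is finite. We work in the Hilbert space of random vectors on $E$, with inner product $\langle A,A'\rangle_E=\E[\langle A,A'\rangle\one_E]$.

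\paragraph{Disjoint clusters are orthogonal.}
Every message sent or received by an agent outside $C$ is $\cF_C$-measurable, because these agents can be simulated from $U_{C^c}$ and $\Pi_C$. If $C'\cap C=\emptyset$, it follows that $w_{C'}$ and $\Pi_{C'}$ are $\cF_C$-measurable, and so is $R_{C'}$. Hence
\begin{align}\label{eq:orth}
\langle R_C,R_{C'}\rangle_E=0 .
\end{align}

\paragraph{The error correlates with every cluster.}
The difference $Q-R_C=w_{C^c}+\E[w_C\mid\Pi_C]-\widehat w$ is $\cF_C$-measurable. Hence
\begin{align}\label{eq:corr}
\langle Q,R_C\rangle_E=\|R_C\|_E^2 .
\end{align}

\paragraph{Every cluster remains uncertain.}
Let $C$ be the cluster of $(i,S)$. Every edge leaving $C$ ends in $S$, so $\Pi_C$ is a function of $\view_S$. Consider the estimate of $w_i$ that equals $\E[w_C\mid\Pi_C]-w_{C\setminus\{i\}}$ on $E$ and $0$ on $E^c$. It is a function of $(\view_S,\cZ_{-i})$, and its error on $E$ is $R_C$. The hypothesis gives $r\le\|R_C\|_E^2+B_0^2\P(E^c)$, that is,
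\begin{align}\label{eq:size}
\|R_C\|_E^2\ge r' .
\end{align}

By \eqref{eq:orth}, \eqref{eq:corr} and \eqref{eq:size}, the vectors $u_C=R_C/\|R_C\|_E$ and $c=Q/\sqrt{r'}$ are feasible in Definition~\ref{def:theta}. They span a finite-dimensional space. Therefore $\|Q\|_E^2\ge\vartheta r'$, which is \eqref{eq:lift}.

\subsection{Masking protocols}

Draw all coordinates of all inputs independently from the density $B^{-1}\cos^2(\pi w/(2B))$ on $[-B,B]$, whose Fisher information is $\pi^2/B^2$. The van Trees inequality \cite{gill1995} bounds the Bayes risk of each coordinate below by the reciprocal of the sum of the prior and sample informations. So every estimate of $w_i$ from $(w_i+g,w_{-i})$ has mean squared error at least $d/(s^{-2}+\pi^2B^{-2})$.

Projecting an estimate onto $[-B,B]^d$ does not increase its loss and makes the loss at most $4dB^2$. Replacing the simulated view by the true view therefore lowers the risk by at most $4dB^2\zeta$. Applying \eqref{eq:lift} with the sure event gives \eqref{eq:exact}. \qed

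\section{Proof of Theorem \ref{thm:mean}}

\subsection{Upper bound}

\begin{lemma}\label{lem:compose}
Consider $T$ successive calls to \lager, where call $t$ is $(s_t,\delta/(8T))$-masking. Suppose that each agent's input to call $t$ is a function of its dataset and of the earlier outputs, and that changing one sample moves this input by at most $2\tau_t$. If
\[
\sum_t\frac{2\tau_t^2}{s_t^2}\le\varrho:=\frac{\epsilon^2}{16\log(1/\delta)},
\]
then the whole protocol is $(\epsilon,\delta)$-private against $\cT$.
\end{lemma}

\begin{proof}
Fix $(i,S)$ and $\cZ_{-i}$. Replacing the calls one at a time by their simulators moves $\view_S$ by at most $\delta/8$ in total variation. The result is a post-processing of an adaptive composition of Gaussian mechanisms. By \cite{bun2016}, it satisfies $\varrho$-zero-concentrated differential privacy, and hence $(\varrho+2\sqrt{\varrho\log(2/\delta)},\delta/2)$-differential privacy. The first parameter is at most $\epsilon$, since $\epsilon\le1$ and $\log(2/\delta)\le2\log(1/\delta)$. Returning to the true view adds at most $(1+e^\epsilon)\delta/8\le\delta/2$ to the second parameter.
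\end{proof}

Make one call with $w_i=\sum_{z\in\cZ_i}z$, $\beta=1$ and $s^2=32\tau^2\log(1/\delta)/\epsilon^2$, and divide the output by $nm$. Lemma~\ref{lem:compose} gives privacy. By Theorem~\ref{thm:upper}, the mean squared error is at most $2\vartheta ds^2/(nm)^2=64\tau^2\phi^2$.

\subsection{Lower bound}

\begin{lemma}[Fingerprinting, after \cite{steinke2016,bun2017}]\label{lem:finger}
Let Assumption~\ref{as:range} hold and let $p\in\{d-1,d\}$. There are a number $B_0\in[m\phi_m/144,\ m\phi_m/25]$ and a random dataset of $m$ points in the unit ball of $\R^p$ with the following properties. Its sum $w$ satisfies $\E w=0$ and $\|w\|\le B_0$. Every $(\epsilon,\delta)$-differentially private estimate of $w$ has mean squared error at least $B_0^2/12$.
\end{lemma}

\begin{proof}
Put $\lambda=\frac12\log(1/\delta)\ge2$, $k=\lfloor\lambda/\epsilon\rfloor$, $q=\lfloor\sqrt{p/\lambda}/18\rfloor$ and $B_0=kq$. Assumption~\ref{as:range} gives $p\ge324\lambda$, so $k,q\ge1$. Each floor loses at most a factor $2$, and $p\ge d/2$. This gives the stated range of $B_0$. In particular, $B_0\le m$.

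Draw $\theta$ uniformly from $[-1,1]^p$. Given $\theta$, draw $b_1,\dots,b_q\in\{\pm1\}^p$ independently, with independent coordinates and mean $\theta$. The dataset consists of $k$ copies of each $b_l/\sqrt p$ and $m-B_0$ zeros. Its sum is $w=B_0\bar b/\sqrt p$, where $\bar b$ is the mean of the $b_l$.

Write the estimate as $B_0H/\sqrt p$. After a projection, we may assume $H\in[-1,1]^p$. We must show that $\E\|H-\bar b\|^2\ge p/12$. Let $A_l=\langle H,b_l-\theta\rangle$. Differentiating the likelihood gives
\[
\E\Big[H_j\sum_l(b_{lj}-\theta_j)\ \Big|\ \theta\Big]=(1-\theta_j^2)\,\partial_{\theta_j}\E[H_j\mid\theta].
\]
Integrate by parts in $\theta_j$ and sum over $j$. Since $\E\langle\theta,\bar b\rangle=\E\|\theta\|^2=p/3$, we get
\begin{align}\label{eq:complete}
\sum_l\E A_l=2\,\E\langle\theta,H\rangle\ge\frac{2p}3-2\sqrt{\frac p3\,\E\|H-\bar b\|^2}.
\end{align}

Next, run the mechanism with $b_l$ replaced by a conditionally independent copy. This changes at most $k$ samples, and it makes the output independent of $b_l$ given $\theta$. Group privacy and Hoeffding's inequality give, for $u>0$,
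\[
\P(A_l>u)\le e^{k\epsilon}e^{-u^2/(2p)}+ke^{k\epsilon}\delta\le e^{\lambda-u^2/(2p)}+k\sqrt\delta .
\]
Since $A_l\le2p$, integrating the minimum of this bound and $1$ yields
\[
\E A_l\le\sqrt{2p\lambda}+\sqrt{\pi p/2}+2pk\sqrt\delta\le3\sqrt{p\lambda}+2pk\sqrt\delta .
\]
Therefore $\sum_l\E A_l\le p/6+2pm\sqrt\delta\le p/3$. Together with \eqref{eq:complete}, this gives $\E\|H-\bar b\|^2\ge p/12$.
\end{proof}

By scaling, assume $\tau=1$. Draw the $n$ datasets independently from Lemma~\ref{lem:finger} with $p=d$. For every $(i,S)\in\cT$ and every fixed $\cZ_{-i}$, the view of $S$ is an $(\epsilon,\delta)$-differentially private function of $\cZ_i$. So Theorem~\ref{thm:lower} applies with $r=B_0^2/12$. The mean squared error for the mean is at least $\vartheta B_0^2/(12n^2m^2)\gtrsim\phi^2$. \qed

\section{Proof of Theorem \ref{thm:opt}}

\subsection{Privacy and convergence of \lagergd}

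The first call contributes $\varrho/2$ to the sum in Lemma~\ref{lem:compose}, and the other calls together contribute at most $\varrho/2$. This proves privacy.

By Assumption~\ref{as:smooth}, clipping never alters a gradient difference. The differences therefore telescope:
\[
v^{(t)}-\nabla f(x^{(t)})=b+\sum_{t'=0}^t\xi^{(t')} .
\]
Here $b$ is the bias of the first clipping step, so $\|b\|\le\sigma^2/(4\tau)=\sigma\sqrt\phi/4$. By Theorem~\ref{thm:upper}, the noises $\xi^{(t)}$ are independent with mean zero. They satisfy $\E\|\xi^{(0)}\|^2\le128\tau^2\phi^2$, and $\E\|\xi^{(t)}\|^2\le128T\eta^2L^2\phi^2$ for $t\ge1$.

Let $\Gamma=\max_{t<T}\|v^{(t)}-\nabla f(x^{(t)})\|$. Doob's maximal inequality and $T\le2/\phi$ give
\begin{align}\label{eq:track}
\E\Gamma^2\lesssim\sigma^2\phi+\tau^2\phi^2+T^2\eta^2L^2\phi^2\lesssim(\sigma^2+L\Delta)\phi .
\end{align}
Define $x^{(T)}$ by one more step. By smoothness, for $0\le t<T$,
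\[
f(x^{(t+1)})\le f(x^{(t)})-\eta\|v^{(t)}\|+\eta\Gamma+L\eta^2/2 .
\]
Summing over $t$ shows that $\min_t\|v^{(t)}\|\le\Delta/(\eta T)+L\eta/2+\Gamma$. Hence $\|\nabla f(x_{\rm out})\|\le\frac32\sqrt{L\Delta\phi}+2\Gamma$, and \eqref{eq:track} proves part (a).

\subsection{The hard instance}

Write $x=(x_1,x_2)\in\R\times\R^{d-1}$ and take $x^{(0)}=0$. Note that $\phi\le1$, because $\vartheta\le n$ by Proposition~\ref{prop:compare}. Put $\gamma=\frac14\sqrt{L\Delta\phi}$ and $R=\sqrt{\Delta/(L\phi)}$. For $z$ in the unit ball of $\R^{d-1}$, define
\[
\ell(x;z)=-\gamma x_1+\frac L4\,\mathrm{dist}(x_1,[0,R])^2+\frac L4\|x_2\|^2-\frac L2\,x_1\langle z,x_2\rangle .
\]
The first three terms together are $L/2$-smooth, and so is the last. Thus Assumption~\ref{as:smooth} holds. The loss is affine in $z$, so $f=\ell(\cdot;\bar z)$, where $\bar z$ is the mean of all samples.

Draw the datasets independently from Lemma~\ref{lem:finger} with $p=d-1$. Put $\mu=B_0/m\in[\phi_m/144,\ \phi_m/25]$, so that $\|\bar z\|\le\mu\le1/2$. We need three properties.

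\paragraph{Admissibility.}
We have $\|\nabla\ell(0;z)\|=\gamma\le\sigma$ and $f(0)=0$. Let $u=\mathrm{dist}(x_1,[0,R])$. Minimizing over $x_2$ and using $|x_1|\le R+u$, we get
\[
f(x)\ge-\gamma(R+u)+\frac L4u^2-\frac L2(R^2+u^2)\|\bar z\|^2\ge-\gamma R-\frac{2\gamma^2}L-\frac L2R^2\|\bar z\|^2 .
\]
On the event $A=\{\|\bar z\|^2\le\phi\}$, this is at least $-\Delta/4-\Delta/8-\Delta/2$. So Assumption~\ref{as:init} holds on $A$.

Independent mean-zero vectors of norm at most $B_0$ satisfy $\P(\|w_{[n]}\|\ge y)\le2\exp(-y^2/(2nB_0^2))$ \cite[Theorem 3.5]{pinelis1994}. Using $n\phi\ge\phi_m$ and Assumption~\ref{as:range},
\begin{align}\label{eq:bad}
\P(A^c)\le2\exp\Big(-\frac{n\phi}{2\mu^2}\Big)\le2\exp(-312/\phi_m)\le\frac1{400n^2}.
\end{align}

\paragraph{The gradient is large when $x_1<R$.}
In this region,
\[
\partial_{x_1}f+\langle\bar z,\nabla_{x_2}f\rangle=-\gamma+\frac L2\min\{x_1,0\}-\frac L2x_1\|\bar z\|^2\le-\gamma .
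\]
By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:ramp}
\|\nabla f(x)\|^2\ge\gamma^2/2=L\Delta\phi/32 .
\end{align}

\paragraph{A small gradient reveals $\bar z$ when $x_1\ge R$.}
Since $\nabla_{x_2}f=\frac L2(x_2-x_1\bar z)$, in this region
\begin{align}\label{eq:decode}
\Big\|\frac{x_2}{x_1}-\bar z\Big\|^2\le\frac{4}{L^2R^2}\|\nabla f(x)\|^2=\frac{4\phi}{L\Delta}\|\nabla f(x)\|^2 .
\end{align}

\subsection{Reduction to averaging}

Suppose that a private protocol achieves $\E\|\nabla f(x_{\rm out})\|^2\le c_0L\Delta\phi$ on all datasets satisfying Assumption~\ref{as:init}, where $c_0\le10^{-3}$. Write $x_{\rm out}=(x_1,x_2)$ and let $E=\{x_1\ge R\}$, an event determined by the output. By \eqref{eq:bad}, \eqref{eq:ramp} and Markov's inequality,
\[
\P(E^c)\le32c_0+\frac1{400}\le\frac1{24}.
\]
On $E$, let $\widehat z$ be the projection of $x_2/x_1$ onto the ball of radius $\mu$. On $E^c$, set $\widehat z=0$. By \eqref{eq:bad} and \eqref{eq:decode},
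\[
\E\big[\|\widehat z-\bar z\|^2\one_E\big]\le4c_0\phi^2+4\mu^2\,\P(A^c)\le4c_0\phi^2+\frac{\mu^2}{100n^2}.
\]
On the other hand, Theorem~\ref{thm:lower} with $\widehat w=nm\widehat z$ and $r=B_0^2/12$ gives
\[
\E\big[\|\widehat z-\bar z\|^2\one_E\big]\ge\frac{\vartheta\mu^2}{n^2}\Big(\frac1{12}-\frac1{24}\Big)=\frac{\vartheta\mu^2}{24n^2}.
\]
Since $\vartheta\ge1$, we obtain $4c_0\phi^2\ge\vartheta\mu^2/(32n^2)\ge\phi^2/(32\cdot144^2)$. So $c_0$ is at least a positive universal constant, which proves part (b). \qed

\section{Proofs of Proposition \ref{prop:compare} and Corollary \ref{cor:trust}}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Pairwise disjoint clusters have orthonormal vectors $u_C$, so Bessel's inequality gives $\nu\le\vartheta$. Given a feasible cover $y$, let $c=(\sqrt{y_j})_j$, and let $u_C$ be the normalized restriction of $c$ to $C$. Then $\langle c,u_C\rangle=(\sum_{j\in C}y_j)^{1/2}\ge1$, so $\vartheta\le\nu^\star$. The all-ones cover gives $\nu^\star\le n$.

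Under $k$-collusion, take a maximal family of pairwise disjoint minimal clusters. It has at most $\nu$ members. For each member $C$, select one agent of $C$ and all outside neighbors of $C$, of which there are at most $k$. Every minimal cluster $C'$ meets some member $C$. Either $C'=C$, or $C'$ is not contained in $C$ and, being connected, contains an outside neighbor of $C$. The selected agents therefore meet every cluster, and $\nu^\star\le(k+1)\nu$.

For an additive protocol, use the notation of Appendix~\ref{app:lower} with $E$ the sure event. The vector $w_C+\xi_C$ is $\cF_C$-measurable, and the best $\cF_C$-measurable estimate of $w_C$ has error $R_C$. By independence and \eqref{eq:size},
\[
\sum_{j\in C}\E\|\xi_j\|^2=\E\|\xi_C\|^2\ge\E\|R_C\|^2\ge r .
\]
Thus $y_j=\E\|\xi_j\|^2/r$ is a feasible cover, and the total error is at least $\nu^\star r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trust}]
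For the upper bound, apply Lemma~\ref{lem:compose} and Theorem~\ref{thm:upper} with sensitivity $1$, $\beta=1$ and $s^2=8\log(1/\delta)/\epsilon^2$.

For the lower bound, let the inputs be independent fair bits. Fix $(i,S)$ and $w_{-i}$, and let $p_0,p_1$ be the densities of $\view_S$ under $w_i=0$ and $w_i=1$. The Bayes risk for $w_i$ is
\[
\frac12\int\frac{p_0p_1}{p_0+p_1}\ge\frac14\int\min\{p_0,p_1\}\ge\frac14e^{-\epsilon}(1-\delta)\ge\frac1{22}.
\]
Now apply Theorem~\ref{thm:lower}.

For the separation, let $J$ be a uniformly random graph on $h$ vertices. With probability tending to one, it has no isolated vertex, $\Theta(h^2)$ edges, independence number $O(\log h)$, and Lov\'asz number $\Theta(\sqrt h)$ \cite{juhasz1982}. Fix such a graph. Create one agent for each vertex and one for each edge of $J$, so that $n=\Theta(h^2)$. In $\mathcal H$, join all edge agents to each other, and join each edge agent to its two endpoints.

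The cluster of an edge agent meets every cluster, so it can be assigned the vector $c/\|c\|$ and does not affect $\vartheta$. The clusters of two vertex agents meet exactly when the vertices are adjacent in $J$. Hence $\nu=O(\log h)$ and $\vartheta=\Theta(\sqrt h)$. Finally, each agent lies in at most two of the $h$ clusters of vertex agents, so $\nu^\star\ge h/2$.
\end{proof}

\end{document}
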